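# Generalized jackknife kernel regression for arbitrary designs: the exact exponent for smooth radial kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cha and Schucany (1998) corrected a kernel regression estimator at the ends of an interval by combining two symmetric kernels. We study this device for an arbitrary fixed or random design in a $d$-dimensional cube, with error integrated against the design. For Hölder smoothness $p>1$, a generalized jackknife of a fixed number of Gaussian kernels, with bandwidths and coefficients chosen locally from the design, has mean integrated square error at most $n^{-\gamma+o(1)}$ uniformly over all designs, where $\gamma=2p/\{(d+1)p+1\}$. On the line this is the optimal exponent among all estimators. In every dimension it is the best worst-case exponent for smooth radial kernels of polynomially bounded size. For $d\ge2$, no estimator that sees only the responses and the distances to the point of estimation can improve on $n^{-2/(d+1)}$ for all random designs, even if the design distribution is known. This is the limit of our rate as $p\to\infty$. The main step shows that, for every design, the points where the jackknife equations have no stable solution satisfy a covering bound of codimension one.

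*AMS classification:* Primary 62G08; secondary 62G20

*Keywords:* Boundary; Convergence rate; Design bias; Generalized jackknife; Heat equation

## 1. Introduction

Suppose that we observe

$$y_i=m(x_i)+\xi_i,\qquad i=1,\dots,n,$$

at design points in $\mathcal X=[-1,1]^d$, whose empirical measure is $P_n$. In a *fixed design* the points are arbitrary and we put $P=P_n$. In a *random design* the pairs $(x_i,y_i)$ are independent and identically distributed, and $x_i$ has an arbitrary distribution $P$. Given the design, the errors are independent with mean zero and variance at most one.

Fix $p>1$ and let $\nu=\lceil p\rceil-1$. The function $m$ belongs to the class $\Sigma_p$ of functions on $\mathbb R^d$ whose derivatives up to order $\nu$ are bounded by one, those of order $\nu$ being $(p-\nu)$-Hölder with constant one. The risk of an estimator is

$$\mathcal R(\hat m)=\sup E\int\{\hat m(x)-m(x)\}^2\,dP(x),$$

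where the supremum is over $m\in\Sigma_p$ and the error distributions.

A *radial kernel estimator* has the form

$$\hat m(x)=\frac1n\sum_{i=1}^nK_x(|x_i-x|)\,y_i. \tag{1.1}$$

The kernel may depend on $x$, on the design points and on $P$, but not on the responses. It is called *smooth* if there are constants $A,C_0,C_1,\dots$, independent of $n$, $x$ and the design, such that

$$|K_x^{(j)}(r)|\le C_jn^Ar^{-j},\qquad r>0,\quad j=0,1,\dots. \tag{1.2}$$

This covers combinations of any number of Gaussian kernels, or of dilates of a $C^\infty$ kernel with compact support. The bandwidths are unrestricted, and the absolute sum of the coefficients may be as large as $n^A$.

For equally spaced points, Cha and Schucany (1998) combined the uniform and Epanechnikov kernels into the boundary kernel $\{3(1+q^2)-6z^2\}/(1+q)^3$ on $[-1,q]$. Unlike the competitors in their study, this polynomial is even in $z$. Thus weights depending only on distance can repair an asymmetric design. In a general design, however, gaps, clusters and edges may occur near every point and at every scale.

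We determine how much of the global rate can then be recovered. For smooth radial kernels, the best worst-case risk is

$$n^{-\gamma+o(1)},\qquad \gamma=\frac{2p}{(d+1)p+1}. \tag{1.3}$$

It is attained by a generalized jackknife of $D=\binom{d+\nu}{d}$ Gaussian kernels. In particular, for $d=1$ and $p=2$, two symmetric kernels give $n^{-4/5+o(1)}$ for every design. In general, $\gamma$ is the exponent usually associated with smoothness $p$ in one direction and smoothness one in the other $d-1$.

Section 2 recalls the bias and variance of (1.1). The estimator is constructed in Section 3, and the covering bound on which it rests is proved in Section 4. Section 5 gives the matching lower bound, and a second lower bound for all distance-based estimators. Section 6 describes what remains open.

## 2. Radial kernel regression estimators

Given the design, the bias of (1.1) and a bound for its variance are

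$$\beta_x(m)=\int K_x(|z-x|)m(z)\,dP_n(z)-m(x),\qquad v_x=\frac1n\int K_x^2(|z-x|)\,dP_n(z). \tag{2.1}$$

The variance equals $v_x$ when the errors have unit variance. If the design is random and $K_x$ does not depend on the sample, the same formulas with $P$ in place of $P_n$ give the unconditional bias, and the variance is at most $2v_x$.

We treat both cases together by computing kernels from a *reference measure* $\mu$, which is either $P_n$ or $P$. The mean square error, $\operatorname{mse}$, is conditional on the design in the first case and unconditional in the second.

For any deterministic family of polynomially many cells $Q$, with probability at least $1-1/n$,

$$P(Q)\min\Big\{1,\frac1{n\mu(Q)}\Big\}\le\frac{C\log n}{n}\quad\text{for all }Q. \tag{2.2}$$

This is trivial if $\mu=P$. Otherwise, Chernoff's inequality gives $P_n(Q)\ge P(Q)/2$ for all cells with $P(Q)\ge C\log n/n$. Integrated variance is therefore controlled by counting cells.

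A nonnegative kernel of bandwidth $h$ has bias of order at most $h$, and there are of order $h^{-d}$ cells. Balancing the two leads to the classical distribution-free rate $n^{-2/(d+2)}$ (Györfi et al., 2002, Chapter 5). We know of no faster distribution-free bound for smooth radial kernels. The optimal rate among all estimators is $n^{-2p/(2p+d)}$ (Stone, 1982). Piecewise polynomial least squares attains it for every design, up to at most a logarithm (Györfi et al., 2002, Chapter 11).

Below, $n$ is large and $c,C$ are positive constants that do not depend on $n$, the design, the location or the scale. We write $f\lesssim g$ if $f\le C_\eta n^\eta g$ for every $\eta>0$. Constants in derivative bounds may depend on the order of the derivative. The closed ball is $B(x,r)$, and $\mathcal N(E,r)$ is the least number of cubes of side $r$ that cover $E$.

## 3. Boundary kernel regression estimators for an arbitrary design

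The generalized jackknife is described by Gray and Schucany (1972), and Schucany and Sommers (1977) applied it to kernels. Gasser and Müller (1979) introduced cutting and normalizing at an endpoint. Rice (1984) combined two such estimators with different bandwidths, while Jones (1993) and Cha and Schucany (1998) combined different kernels. Berry and Sauer (2017) carried the approach to density estimation on manifolds with smooth boundary. Our estimator is of Rice's type.

Signed radial weights also underlie the higher-order nearest neighbour rules of Samworth (2012) and Okuno and Shimodaira (2020), and the local radial regression of Cao et al. (2021). Their analyses assume a smooth design density, so that the bias can be expanded in powers of the radius. In the opposite direction, Cattaneo et al. (2025) showed that distance-based estimators cannot beat the Lipschitz rate uniformly along irregular boundaries in the plane.

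For an arbitrary design there is no expansion in the bandwidth, and the jackknife may fail at some points. We therefore bound the size of the set where it fails.

### 3.1. Cut and normalize

Let $t$ denote a squared bandwidth, and define

$$w(x,t)=\int e^{-|z-x|^2/2t}\,d\mu(z),\qquad \hat m(x;t)=\frac1{n\,w(x,t)}\sum_{i=1}^ne^{-|x_i-x|^2/2t}\,y_i.$$

By Section 2, the variance of $\hat m(x;t)$ is at most $2/\{nw(x,t)\}$. Its mean is $E_{x,t}\,m(Z)$, where $Z$ has distribution $w(x,t)^{-1}e^{-|z-x|^2/2t}\,d\mu(z)$.

Collect the moments

$$k_\alpha(x,t)=E_{x,t}(Z-x)^\alpha,\qquad|\alpha|\le\nu,$$

in a vector $k(x,t)\in\mathbb R^D$ whose first entry is $k_0=1$. If $\mu(B(x,r))\ge1/n$ and $t\ge r^2$, then, by part (1) of the Appendix,

$$w(x,t)\ge e^{-1/2}\mu(B(x,r)),\qquad E_{x,t}|Z-x|^j\lesssim t^{j/2}\quad(j>0). \tag{3.1}$$

### 3.2. Generalized jackknife

Let $\mathbf e=(1,0,\dots,0)^T$ and form the combination

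$$\hat m^*(x)=\sum_{j=1}^Dc_j\,\hat m(x;t_j).$$

The usual ratio of determinants solves $\sum_jc_jk(x,t_j)=\mathbf e$. An approximate solution is enough for us. Taylor's theorem and Minkowski's inequality give $\operatorname{mse}[\hat m^*(x)]\le C\Psi(x)^2$, where

$$\Psi(x)=\Big|\sum_jc_jk(x,t_j)-\mathbf e\Big|+\sum_j|c_j|\Big[E_{x,t_j}|Z-x|^p+\{nw(x,t_j)\}^{-1/2}\Big]. \tag{3.2}$$

We choose the $c_j$ and $t_j$ to minimize (3.2) to within $1/n$, subject to $w(x,t_j)>1/(2n)$. Taking the first suitable rational values in a fixed enumeration makes the choice measurable.

Since zero coefficients are allowed, $\Psi(x)\le2$. Hence $|c_j|/w(x,t_j)\le3n$, and $\hat m^*$ satisfies (1.2) with $A=1$.

To find good coefficients, fix $0<\epsilon<1$ and $1/n\le r\le h\le1$. Put

$$G_r(x)=n^{-3}I+\int_{r^2}^{h^2}k(x,t)k(x,t)^T\,\frac{dt}t,\qquad V_r(x)=\mathbf e^TG_r(x)^{-1}\mathbf e.$$

The function $c(t)=k(x,t)^TG_r^{-1}\mathbf e$ satisfies

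$$\int c(t)k(x,t)\,\frac{dt}t=\mathbf e-n^{-3}G_r^{-1}\mathbf e,\qquad \int c(t)^2\,\frac{dt}t+n^{-3}|G_r^{-1}\mathbf e|^2=V_r.$$

Suppose that $V_r(x)\le n^\epsilon$. Then the first integral is within $1/n$ of $\mathbf e$, and $\int|c(t)|\,dt/t\le(2n^\epsilon\log n)^{1/2}\le n^\epsilon$.

Take the smallest multiple of the convex hull of $\{\pm k(x,t):r^2\le t\le h^2\}$ that contains the first integral. The integral lies on its boundary, so Carathéodory's theorem represents it with $D$ points. Thus there are $t_j\in[r^2,h^2]$ and $c_j$ with

$$\Big|\sum_{j=1}^Dc_jk(x,t_j)-\mathbf e\Big|\le\frac1n,\qquad\sum_{j=1}^D|c_j|\le n^\epsilon. \tag{3.3}$$

Accordingly, define the *singular set*

$$E_r=\{x\in\mathcal X:\ \mu(B(x,r))\ge1/n,\ V_r(x)>n^\epsilon\}.$$

**Proposition 1.** *For $n\ge n_0(d,p,\epsilon)$, every probability measure $\mu$ on $\mathcal X$, and all $1/n\le r\le h\le1$,*

$$\mathcal N(E_r,r)\le n^\epsilon\,h^{-d}(h/r)^{d-1}.$$

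Apart from the factor $n^\epsilon$, this is the covering number of one hypersurface in each cube of side $h$. The proof is in Section 4.

**Theorem 1.** *Let $d\ge1$ and $p>1$. The estimator $\hat m^*$ computed from $\mu=P_n$ satisfies*

$$\mathcal R(\hat m^*)\le n^{-\gamma+o(1)}$$

*uniformly over all fixed and all random designs in $\mathcal X$. For random designs, the same holds for the estimator computed from $\mu=P$.*

**Proof.** Put $\delta=n^{-\gamma/2}$ and $h=\delta^{1/p}$, so that $nh\delta^{d+1}=1$. Let $r_i=2^{-i}h$ for $0\le i\le I$, where $\delta\le r_I<2\delta$. Let $i(x)$ be the first $i$ with $x\notin E_{r_i}$, or $I$ if there is none. We claim that, with $i=i(x)$,

$$\Psi(x)^2\lesssim n^{2\epsilon}\Big[\delta^2+\min\Big\{1,\frac1{n\mu(B(x,r_i))}\Big\}\Big]. \tag{3.4}$$

If $\mu(B(x,r_i))<1/n$, this follows from $\Psi\le2$. Otherwise (3.1) applies. If $x\notin E_{r_i}$, insert the coefficients (3.3) in (3.2) and use $h^p=\delta$. In the remaining case $i=I$, and the single kernel with $t=r_I^2$ and coefficient one gives (3.4).

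For each $i$ take a fixed grid of cubes of diameter $r_i$. If $i\ge1$, the set $\{i(x)=i\}$ lies in $E_{r_{i-1}}$. By Proposition 1 it meets at most

$$Cn^\epsilon h^{-1}\delta^{1-d}=Cn^{1+\epsilon}\delta^2$$

cells. The same count is trivial for $i=0$. If $x$ lies in the cell $Q$, then $Q\subset B(x,r_i)$.

Integrate (3.4), apply (2.2), and sum over the $O(\log n)$ values of $i$. This gives $\int\Psi^2dP\lesssim n^{3\epsilon}\delta^2$. The event on which (2.2) fails contributes $O(1/n)$ to the risk. The estimator does not depend on $\epsilon$, which is arbitrary. $\square$

The two kernels used by Cha and Schucany would also do. Indeed,

$$e^{-s}=\int_0^\infty 1(s\le b)\,e^{-b}\,db=\int_0^\infty(1-s/b)_+\,be^{-b}\,db.$$

Hence $\hat m(x;t)$ is a probability mixture of cut-and-normalized uniform estimators, and also of Epanechnikov estimators. The moments in (3.2) mix linearly. By Jensen's inequality, the mixture of the variance terms is at most $(nw)^{-1/2}$. An integral of a function with values in $\mathbb R^{D+1}$ is a nonnegative combination of $D+1$ of its values. Applying this to the signed moments together with the bracket in (3.2) shows that Theorem 1 also holds for $D+1$ uniform or $D+1$ Epanechnikov kernels.

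## 4. A covering bound for the singular set

The function $u=(2\pi t)^{-d/2}w$ solves $\mathcal Hu=0$, where $\mathcal H=\partial_t-\tfrac12\Delta_x$. Expanding monomials in Hermite polynomials gives

$$uk_\alpha=\sum_\tau C_{\alpha\tau}\,t^{(|\alpha|+|\tau|)/2}\,\partial^\tau u, \tag{4.1}$$

where $\partial^\tau$ acts on $x$ and the entries of $\alpha-\tau$ are even and nonnegative. For $\alpha\ne0$, every power of $t$ in (4.1) is an integer between $1$ and $\nu$.

After division by $t$, only the zeroth moment carries a negative power of $t$. A high power of $\mathcal H$ will isolate it, and this is the idea of the proof.

If $r^2\le t\le1$ and $x$ is within $C\sqrt t$ of $E_r$, part (1) of the Appendix shows that

$$c/n\le u\le n^d,\qquad|\partial_t^j\partial^\sigma u|\lesssim t^{-j-|\sigma|/2}u,\qquad|\partial^\sigma k|\lesssim t^{-|\sigma|/2}. \tag{4.2}$$

We also need a bound for the set where a function is small compared with one of its derivatives. Such bounds are standard for polynomials; see Yomdin and Comte (2004). Part (2) of the Appendix proves the following form.

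**Lemma 1.** *Fix $A$ and $J$. Let $f$ satisfy $|\partial^\sigma f|\le C_\sigma n^As^{-|\sigma|}$ for every $\sigma$ on a cube of side $s$, and let $0<\ell\le s$. Let $U$ be the set of points of the cube at which*

$$\ell^{|\sigma|}|\partial^\sigma f(x)|\ge\max\{|f(x)|,n^{-A}\}\quad\text{for some }1\le|\sigma|\le J.$$

*Then $\mathcal N(U,\ell)\lesssim(s/\ell)^{d-1}$.*

### 4.1. One change of scale

Define the constants

$$\kappa=\frac{\epsilon^2}{20D},\qquad M=\nu+\Big\lceil\frac{3D}\kappa\Big\rceil,\qquad N=\Big\lceil\frac{20M}\epsilon\Big\rceil,\qquad\theta=\frac\kappa N.$$

**Lemma 2.** *Let $R=\rho n^\kappa\le h$ and $\ell=\rho n^{-\theta}\ge r$. For a cube $Q$ of side $\rho$, put*

$$T=\{x\in Q\cap E_r:\ \det G_\ell(x)\le n^{\epsilon/2}\det G_R(x)\}.$$

*Then $\mathcal N(T,\ell)\lesssim(\rho/\ell)^{d-1}$.*

**Proof.** Assume that $T$ is not empty. Let $a(x)=\det G_R(x)\,G_R(x)^{-1}\mathbf e$. Its entries $a_\alpha$ are cofactors of $G_R$, and $a_0$ is a principal minor. By (4.2), within distance $R$ of $Q$,

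$$|\partial^\sigma a|\lesssim R^{-|\sigma|},\qquad a_0\ge n^{-3(D-1)}. \tag{4.3}$$

Define

$$F(x,t)=t^{-1}u(x,t)\,a(x)^Tk(x,t).$$

For $\ell^2\le t\le2\rho^2$ and $x$ within $C\sqrt t$ of $T$, (4.1)–(4.3) give

$$|\partial_t^j\partial^\sigma F|\lesssim t^{-1-j-|\sigma|/2}u. \tag{4.4}$$

*Step 1: the time derivatives of $F$ are small on $T$.* Let $x\in T$. Since $G_\ell\succeq G_R$, every eigenvalue of $G_R^{-1}G_\ell$ is at least one, and hence at most $n^{\epsilon/2}$. Also $V_R\ge V_r>n^\epsilon$. Therefore

$$\int_{\ell^2}^{h^2}(a^Tk)^2\,\frac{dt}t\le a^TG_\ell a\le n^{\epsilon/2}a^TG_Ra=n^{\epsilon/2}\frac{a_0^2}{V_R}\le n^{-\epsilon/2}a_0^2. \tag{4.5}$$

Take $\ell^2\le t\le\rho^2$, $b=\epsilon/(8M+8)$ and $\mathcal I=[t,t(1+n^{-b})]$. By (4.2), $u(x,\cdot)$ varies by a bounded factor on $\mathcal I$. Taylor's theorem and the equivalence of norms on polynomials of degree less than $L$ give, for $j<L$,

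$$|\mathcal I|^j|\partial_t^jF(x,t)|\le C\Big\{\Big(|\mathcal I|^{-1}\int_{\mathcal I}F^2\Big)^{1/2}+|\mathcal I|^L\sup_{\mathcal I}|\partial_t^LF|\Big\}.$$

By (4.5), the first term in braces is at most $Cn^{b/2-\epsilon/4}a_0u/t$. By (4.4), the second is $\lesssim n^{-bL}u/t$, which is smaller than that bound if the constant $L$ is large. Since $b(M+\tfrac12)<\epsilon/8$,

$$t^{j+1}|\partial_t^jF(x,t)|\le n^{-\epsilon/8}a_0u,\qquad0\le j\le M. \tag{4.6}$$

*Step 2: $\mathcal H^MF$ is large where $a_0$ varies slowly.* Fix $0<\eta<\theta$. For $s\le\rho$ let

$$U_s=\{x\in Q:\ s^{|\sigma|}|\partial^\sigma a_0(x)|\ge a_0(x)\text{ for some }1\le|\sigma|\le2M\}.$$

We claim that, if $x\in T\setminus U_s$ and $\sqrt t=sn^{-\eta}\ge\ell$, then

$$t^{M+1}|\mathcal H^MF(x,t)|\ge\tfrac12a_0u. \tag{4.7}$$

If $\mathcal Hv=0$ and $f$ depends only on $x$, then $\mathcal H(fv)=-\nabla f\cdot\nabla v-\tfrac12v\Delta f$. By induction, $\mathcal H^l(fv)$ is a linear combination of products $\partial^\sigma f\,\partial^{\sigma'}v$ with $|\sigma|+|\sigma'|=2l$ and $|\sigma|\ge l$. Thus

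$$|\mathcal H^l(f\,\partial^\tau u)|\lesssim t^{-l-|\tau|/2}\,u\max_{l\le|\sigma|\le2l}t^{|\sigma|/2}|\partial^\sigma f|. \tag{4.8}$$

Moreover, for a function $g$ of $t$ alone and any smooth $\Phi$,

$$\mathcal H^M(g\Phi)=\sum_{l=0}^M\binom Ml g^{(M-l)}\,\mathcal H^l\Phi. \tag{4.9}$$

By (4.1), $F$ is the sum of $t^{-1}a_0u$ and constant multiples of terms $t^ia_\alpha\partial^\tau u$, in which $\alpha\ne0$ and $i=(|\alpha|+|\tau|)/2-1\in\{0,\dots,\nu-1\}$. For such a term, only $l>M-\nu$ contributes to (4.9). As $\sqrt t/R\le n^{-\kappa}$, (4.3) and (4.8) show that its contribution to $t^{M+1}|\mathcal H^MF|$ is

$$\lesssim t^{|\alpha|/2}n^{-\kappa(M-\nu)}u\le n^{-3D}u\le n^{-3}a_0u.$$

For the term $t^{-1}a_0u$, the index $l=0$ contributes $(-1)^MM!\,a_0u$. Each $l\ge1$ contributes $\lesssim n^{-\eta}a_0u$ in absolute value, by (4.8) and $x\notin U_s$. This proves (4.7).

*Step 3: a spatial derivative must be large.* For the same $x$ and $t$, put $F_j=t^{j+1}\partial_t^jF(\cdot,t)$. Then

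$$t^{M+1}\mathcal H^MF=\sum_{j=0}^M\binom Mj(-t\Delta/2)^{M-j}F_j.$$

By (4.6), the term $j=M$ is negligible in (4.7). Hence there are $j<M$ and $\sigma$ with $|\sigma|=2(M-j)$ and $t^{|\sigma|/2}|\partial^\sigma F_j(x)|\ge ca_0u$. Now $\ell/\sqrt t\ge n^{-\theta}$ and $2M\theta\le\epsilon/10$. With (4.2), (4.3) and (4.6), this yields

$$\ell^{|\sigma|}|\partial^\sigma F_j(x)|\ge cn^{-\epsilon/10}a_0u\ge\max\{|F_j(x)|,n^{-3D}\}.$$

By (4.4), Lemma 1 applies to each $F_j$, with $A=3D+d+1$. Thus the part of $T\setminus U_s$ in any cube of side $\sqrt t$ is covered by $\lesssim(\sqrt t/\ell)^{d-1}$ cubes of side $\ell$.

*Step 4: counting.* Lemma 1 applied to $a_0$ gives $\mathcal N(U_s,s)\lesssim(\rho/s)^{d-1}$. Let $s$ run through $\rho,\rho/2,\dots,s_*$, where $\ell n^\eta\le s_*<2\ell n^\eta$, and set $U_{2\rho}=Q$. First,

$$\mathcal N(U_{s_*},\ell)\lesssim(\rho/s_*)^{d-1}(s_*/\ell)^d\le2n^\eta(\rho/\ell)^{d-1}.$$

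Every other point of $T$ lies in $U_{2s}\setminus U_s$ for one of these values of $s$. The set $U_{2s}$ is covered by $\lesssim(\rho/s)^{d-1}n^{\eta d}$ cubes of side $sn^{-\eta}$. By Step 3, $T\cap(U_{2s}\setminus U_s)$ is covered by

$$\lesssim(\rho/s)^{d-1}n^{\eta d}(sn^{-\eta}/\ell)^{d-1}=n^\eta(\rho/\ell)^{d-1}$$

cubes of side $\ell$. There are $O(\log n)$ values of $s$, and $\eta$ can be taken arbitrarily small. $\square$

### 4.2. All scales

It remains to show that the determinant condition of Lemma 2 holds at most scales. This use of a Gram determinant as a potential is familiar from stochastic regression and bandit problems (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011).

**Proof of Proposition 1.** Put $\rho_i=hn^{-i\theta}$, and let $I\le1/\theta$ be the last index with $\rho_I\ge r$. For $0\le i<I$, call step $i$ *regular* for $x\in E_r$ if $i\ge N$ and

$$\det G_{\rho_{i+1}}(x)\le n^{\epsilon/2}\det G_{\rho_{i-N}}(x).$$

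The sequence $\log_n\det G_{\rho_i}(x)$ is nondecreasing, and by (4.2) it lies in $[-3D,1]$. Its increments over $N+1$ consecutive steps therefore sum to at most $(N+1)(3D+1)$. Hence the number of irregular steps is at most

$$N+2(N+1)(3D+1)/\epsilon\le17DN/\epsilon.$$

Divide $E_r$ into at most $2^{1/\theta}$ groups according to which steps are regular. Cover one group by $Ch^{-d}$ cubes of side $h$ and refine the cover step by step. By Lemma 2, a regular step multiplies the number of cubes by $\lesssim n^{\theta(d-1)}$. An irregular step multiplies it by at most $Cn^{\theta d}$. Passing from $\rho_I$ to $r$ multiplies it by at most $Cn^\theta(\rho_I/r)^{d-1}$. Therefore

$$\mathcal N(E_r,r)\lesssim n^{17D\kappa/\epsilon+\theta}\,h^{-d}(h/r)^{d-1}.$$

The exponent of $n$ is at most $0.9\epsilon$. $\square$

## 5. Efficiency comparison

We compare $\hat m^*$ with two classes of competitors. The first consists of all smooth radial kernel estimators. The second consists of the *distance-based* estimators, for which $\hat m(x)$ is any measurable function of $x$, $P$ and the pairs $(|x_i-x|,y_i)$. The estimator $\hat m^*$ with $\mu=P$ belongs to both.

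**Theorem 2.** *Let $d\ge1$, $p>1$ and $\epsilon>0$. For any sequence of estimators (1.1) satisfying (1.2) and all large $n$, there is a random design, and also a fixed design, for which $\mathcal R(\hat m)\ge n^{-\gamma-\epsilon}$.*

**Theorem 3.** *Let $d\ge2$ and $p>1$. For all large $n$ there is a random design for which every distance-based estimator has $\mathcal R(\hat m)\ge c\,n^{-2/(d+1)}$, where $c=c(d,p)>0$.*

For $d=1$, Theorem 2 is the classical lower bound for uniform and equally spaced designs (Stone, 1982; Tsybakov, 2009, Section 2.6). From now on $d\ge2$.

### 5.1. One stack of sheets

Write $z=(z_1,z')$, and let $\Lambda_y$ be Lebesgue measure on the sheet $\{y\}\times[-1,1]^{d-1}$. For $0\le i\le d$, put $s_i=(-1)^ii$ and take probabilities

$$\pi_i\propto\binom{2d}{d+i}\frac{2-1(i=0)}{|1+2s_i|}.$$

The sign of $1+2s_i$ is $(-1)^i$. Hence, for every even function $g$,

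$$\sum_{i=0}^d\pi_i(1+2s_i)g(\delta s_i)=C\sum_{i=-d}^d(-1)^i\binom{2d}{d+i}g(i\delta), \tag{5.1}$$

which is a central difference of order $2d$.

The *stack* at height $\omega$ is $\Pi_\omega=\sum_i\pi_i\Lambda_{\omega+\delta s_i}$. Fix a smooth function $0\le\chi(z')\le1$ that equals one for $|z'|\le1/8$ and vanishes for $|z'|\ge1/4$. Fix also a smooth odd function $\psi$ with $\psi(y)=2y$ for $|y|\le1/8$ and $\psi(y)=0$ for $|y|\ge1/4$. Part (3) of the Appendix deduces the following from (5.1).

**Lemma 3.** *Let $\delta$ be small, $f(z)=(\delta+2z_1)\chi(z')$, and $x=(0,x')$ with $|x'|\le1/8$. Let $\bar f(r)$ be the conditional mean of $f$ under $\Pi_0$ given $|z-x|=r$. Then $\bar f(r)=0$ for $r>1/2$, and*

$$\int\bar f(|z-x|)^2\,d\Pi_0(z)\le C\delta^{d+1}.$$

**Proof of Theorem 3.** Take $\delta=n^{-1/(d+1)}$, $P=2^{1-d}\Pi_0$ and $m_\pm(z)=\pm c_0\{\delta+\psi(z_1)\}\chi(z')$. For a small constant $c_0$, these functions lie in $\Sigma_p$ and are bounded by $1/2$. Let the responses take the values $\pm1$.

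Fix $x$ as in Lemma 3. The distances have the same law under both hypotheses, and given its distance a response has mean $\pm c_0\bar f$. The Kullback–Leibler divergence between the two laws of the $n$ pairs is therefore at most $Cn\delta^{d+1}=C$.

Since $m_\pm(x)=\pm c_0\delta$, the two-point bound (Tsybakov, 2009, Theorem 2.2) shows that the two mean square errors at $x$ sum to at least $c\delta^2$. Such points $x$ have $P$-probability bounded away from zero, so integration gives the result. $\square$

### 5.2. Many stacks

To prove Theorem 2 we use many stacks, arranged so that a smooth kernel centred on one cannot detect the others.

**Proof of Theorem 2.** Let $\delta=n^{-\gamma/2}$ and $h=\delta^{1/p}$. Then $nh\delta^{d+1}=1$ and $\delta/h\to0$. Fix $0<\eta<\gamma/(2p)$, and put

$$L=\lceil n^\eta\rceil,\qquad J=\lceil(A+2)/\eta\rceil,\qquad\Omega=Lh\mathbb Z\cap[-\tfrac14,\tfrac14].$$

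Let $q_1,\dots,q_J$ be the Lagrange polynomials for the nodes $1,\dots,J$. Define

$$\lambda_l=q_l(0)-\sum_i\pi_iq_l(\delta s_i/h)=O(\delta/h),\qquad\tau_\omega=\Pi_\omega-\Lambda_\omega+\sum_{l=1}^J\lambda_l\Lambda_{\omega+lh}.$$

In the variable $z_1$, the signed measure $\tau_\omega$ annihilates polynomials of degree less than $J$. The design distribution is

$$P=c_n\Big(\sum_{|lh|\le1}\Lambda_{lh}+\sum_{\omega\in\Omega}\tau_\omega\Big).$$

It is nonnegative for large $n$, and the normalizing constant $c_n$ is of exact order $h$.

Choose a smooth $\varphi$, supported in $(-\tfrac12,\tfrac12)$ and equal to one on $[-\tfrac14,\tfrac14]$. Put

$$g(y)=\delta\varphi(y/h)-\sum_{l=1}^J\frac{2lh\lambda_l}{1+\lambda_l}\,\varphi(y/h-l),$$

and let

$$\psi_\omega(z)=\psi(z_1-\omega)\chi(z'),\qquad g_\omega(z)=g(z_1-\omega)\chi(z'),\qquad m_\omega=\psi_\omega+g_\omega.$$

Let $T=\{(\omega,x'):\omega\in\Omega,\ |x'|\le1/8\}$, so that $P(T)\ge c/L$. Fix $x=(\omega,x')\in T$. Then $m_\omega(x)=\delta$, and $m_\omega$ is supported in $B(x,1/2)$. The choice of $g$ gives the identity of signed measures

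$$m_\omega P=c_n\Big[\{\delta+2(z_1-\omega)\}\chi\,\Pi_\omega+\sum_{l\ne0}\psi(lh)\,\chi\,\Lambda_{\omega+lh}+\sum_{\omega'\ne\omega}\psi_\omega\,\tau_{\omega'}\Big].$$

Integrate a kernel $K(|z-x|)$ satisfying (1.2) against the three parts. The first is bounded by Lemma 3 and the Cauchy–Schwarz inequality. The second is odd about the height $\omega$ and contributes zero.

In the third part, $|z-x|\ge Lh/2$. There the $J$th derivative of $K\psi_\omega$ in $z_1$ is at most $Cn^A(Lh)^{-J}$. Each of the $O(1/h)$ measures $\tau_{\omega'}$ therefore contributes at most $Cc_nn^AL^{-J}$. Altogether,

$$\Big|\int Km_\omega\,dP\Big|\le Cn^{-1/2}\Big(\int_{B(x,1/2)}K^2\,dP\Big)^{1/2}+Cn^{-2}. \tag{5.2}$$

Smoothness was used only for $r\ge Lh/2$, so (5.2) also holds for $K(r)1(r\ge\delta)$.

Now draw the design from $P$. Part (4) of the Appendix transfers (5.2) to the sample. With probability at least $1/2$, simultaneously for all kernels satisfying (1.2),

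$$\Big|\int Km_\omega\,dP_n\Big|\le n^{\eta-1/2}\Big(\int K^2\,dP_n\Big)^{1/2}+\frac1n. \tag{5.3}$$

This remains true conditionally on a given design point being equal to $x$. On this event, in the notation of (2.1),

$$\delta^2\le C\{\beta_x(\psi_\omega)^2+\beta_x(g_\omega)^2+n^{2\eta}v_x\}. \tag{5.4}$$

We bound the three terms by the risk $\mathcal R=\mathcal R(\hat m)$. Taking $m=0$ and errors of unit variance gives $E\int v_x\,dP\le\mathcal R$.

Next, the coefficients in $g$ are $O(\delta)=O(h^p)$. Hence $c\sum_\omega\pm g_\omega\in\Sigma_p$ for every choice of signs. Averaging over the signs gives

$$E\int\sum_{\omega\in\Omega}\beta_x(g_\omega)^2\,dP\le C\mathcal R.$$

Finally, $\psi_\omega$ and $\partial_\omega\psi_\omega$ lie in a fixed multiple of $\Sigma_p$ for all real $\omega$, and

$$\sup_{|\omega|\le1/4}\beta_x(\psi_\omega)^2\le C\int_{-1/4}^{1/4}\{\beta_x(\psi_\omega)^2+\beta_x(\partial_\omega\psi_\omega)^2\}\,d\omega.$$

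The expected $P$-integral of this supremum is thus at most $C\mathcal R$. Integrating (5.4) over $T$ yields

$$\mathcal R\ge c\,\delta^2n^{-2\eta}/L\ge c\,n^{-\gamma-3\eta}.$$

For fixed designs, the same three bounds hold for each realization, with $P_n$ in place of $P$. Average (5.4) over the design points in $T$, using the conditional form of (5.3). The expected fixed-design risk is at least $cn^{-\gamma-3\eta}$, so some realization has at least this risk. Take $3\eta<\epsilon$. $\square$

Theorems 1 and 2 together establish (1.3). Table 1 lists some of the exponents. By Theorem 3, if $d\ge2$ and $p>d/(d-1)$, no distance-based estimator attains Stone's rate for all designs.

**Table 1.** Worst-case exponents of $1/n$.

| $d$ | $p$ | One kernel (classical bound) | Smooth radial kernels (exact) | Distance-based (at most) | All estimators |
|---|---|---|---|---|---|
| 1 | 2 | 2/3 | 4/5 | 4/5 | 4/5 |
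| 1 | 4 | 2/3 | 8/9 | 8/9 | 8/9 |
| 2 | 2 | 1/2 | 4/7 | 2/3 | 2/3 |
| 2 | 4 | 1/2 | 8/13 | 2/3 | 4/5 |
| 2 | $\to\infty$ | 1/2 | 2/3 | 2/3 | 1 |
| 3 | 2 | 2/5 | 4/9 | 1/2 | 4/7 |
| 3 | $\to\infty$ | 2/5 | 1/2 | 1/2 | 1 |

## 6. Conclusions

Boundary bias and design bias are the usual reasons for replacing symmetric weights by local polynomial fits (Fan, 1992). On the line, a jackknife of $\lceil p\rceil$ symmetric kernels recovers the optimal global exponent without any assumption on the design. In higher dimensions the jackknife still improves on the Lipschitz exponent for every $p>1$, and no smooth radial kernel does better in the worst case. It falls short of polynomial fitting because its equations can degenerate along hypersurfaces, on which a design may concentrate.

Our results determine exponents. They do not identify the factor $n^{o(1)}$, and the estimator uses the value of $p$. For $d\ge2$, the designs in the lower bounds are singular and depend on $n$.

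One gap remains for $d\ge2$ and finite $p$. The best exponent among all distance-based estimators with known $P$ lies between $\gamma$ and $\min\{2p/(2p+d),\,2/(d+1)\}$. These bounds agree in the limit $p\to\infty$. We have not decided whether kernels with sharp edges, such as that of Cha and Schucany, can exceed $\gamma$.

## Appendix

**(1) The bounds (3.1) and (4.2).** Suppose that $\mu(B(x_0,r))\ge1/n$, $t\ge r^2$ and $|x-x_0|\le C\sqrt t$. Then

$$w(x,t)\ge e^{-(C+1)^2/2}\mu(B(x_0,r))\ge c/n.$$

Taking $x=x_0$ and $C=0$ gives the first part of (3.1). Together with $w\le1$ and $n^{-2}\le t\le1$, the display also gives the bounds on $u$.

Since $E_{x,t}\exp(|Z-x|^2/2t)=1/w\le Cn$, Markov's inequality gives $E_{x,t}|Z-x|^j\le C(t\log n)^{j/2}$.

The ratio $t^{|\sigma|/2}\partial^\sigma u/u$ is the expectation of a Hermite polynomial in $(Z-x)/\sqrt t$, so its absolute value is $\lesssim1$. Time derivatives are handled by $\partial_tu=\Delta u/2$. The bound for $\partial^\sigma k$ follows from (4.1) and the quotient rule.

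**(2) Proof of Lemma 1.** Fix $\eta>0$. We show that $\mathcal N(U,\ell)\le Cn^\eta(s/\ell)^{d-1}$. This is trivial if $\ell\ge sn^{-\eta}$. Otherwise divide the cube into $\lfloor n^\eta\rfloor^d$ equal subcubes, of side $s'\ge\ell$.

On one subcube let $q$ be a Taylor polynomial of $f$ of degree $L$. If the constant $L$ is large enough,

$$\ell^{|\sigma|}|\partial^\sigma(f-q)|\le Cn^{A-\eta(L+1)}\le n^{-A}/4,\qquad|\sigma|\le J.$$

At a point $x\in U$ of this subcube, it follows that $|q(x)|<(2\ell)^{|\sigma|}|\partial^\sigma q(x)|$ for some $\sigma\ne0$. Hence the maximum of $(2\ell)^{|\tau|}|\partial^\tau q(x)|$ over all $\tau$ is positive and is attained at some $\tau\ne0$.

Write $\partial^\tau q=\partial_ig$, where $g$ is $q$ or one of its derivatives. By maximality, $|\partial^\sigma g(x)|\le(2\ell)^{1-|\sigma|}|\partial_ig(x)|$ for every $\sigma$. Taylor's formula then gives

$$\partial_ig\ne0,\qquad|g|\le8\ell|\partial_ig|\qquad\text{on }B(x,\ell/(2d)).$$

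On a line parallel to the $i$th axis, $|g'/g|$ is at most $L$ divided by the distance to the nearest complex zero of $g$. The last display can therefore hold only on a subset of the line of length at most $16L^2\ell$.

There are boundedly many pairs $(g,i)$. By Fubini's theorem, the union of these balls has volume at most $C\ell(s')^{d-1}$. A maximal $\ell/2$-separated set of their centres thus has at most $C(s'/\ell)^{d-1}$ points. Summing over the subcubes proves the lemma.

**(3) Proof of Lemma 3.** On the support of $\Pi_0$, we have $|f|\le C\delta$, and $f$ vanishes outside $B(x,1/2)$. The ball $B(x,2d\delta)$ has $\Pi_0$-measure $O(\delta^{d-1})$, so it contributes $O(\delta^{d+1})$ to the integral.

For $2d\delta\le r\le1/2$, the density of $|z-x|$ under $\Pi_0$ is at least $cr^{d-2}$, from the central sheet alone. Its density under $f\Pi_0$ is $\delta\sum_i\pi_i(1+2s_i)g_r(\delta s_i)$, where

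$$g_r(y)=C\,r(r^2-y^2)^{(d-3)/2}\,\bar\chi\big((r^2-y^2)^{1/2}\big)$$

and $\bar\chi(s)$ is the mean of $\chi$ over the sphere of radius $s$ about $x'$.

The function $g_r$ is even, and $|g_r^{(2d)}(y)|\le Cr^{-d-2}$ for $|y|\le r/2$. By (5.1), the second density is at most $C\delta(\delta/r)^{2d}r^{d-2}$ in absolute value. The remaining contribution is therefore at most

$$C\delta^2\int_{2d\delta}^\infty(\delta/r)^{4d}r^{d-2}\,dr\le C\delta^{d+1}.$$

**(4) Proof of (5.3).** Divide $[\delta,1/2]$ into intervals whose endpoints have ratios between $1+n^{-\eta}/2$ and $1+n^{-\eta}$. Let $W$ be the space of functions of $r=|z-x|$ that are polynomials of degree less than $J$ on each interval and vanish elsewhere. Its dimension is $D'\le Cn^\eta\log n$. By (1.2), each kernel is within $Cn^{-2}$ of some $q\in W$ on $[\delta,1/2]$.

Under $P$, the density of $r$ on this range is at least $chr^{d-2}$. Equivalence of norms on each interval, together with $h\delta^{d-1}=n^{\gamma-1}$, gives

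$$\sup q^2\le Cn^{1+\eta-\gamma}\int q^2\,dP,\qquad q\in W.$$

An orthonormal basis $\phi_j$ of $W$ in $L^2(P)$ thus satisfies $\sum_j\phi_j^2\le Cn^{1+\eta-\gamma}$. Computing expectations, we obtain

$$E\sum_{j,l}\Big\{\int\phi_j\phi_l\,d(P_n-P)\Big\}^2\le Cn^{\eta-\gamma}D'\to0,$$

$$E\sum_j\Big\{\int\phi_jm_\omega\,d(P_n-P)\Big\}^2\le\frac{CD'}n,\qquad E\int_{r<\delta}m_\omega^2\,dP_n\le Ch\delta^{d+1}=\frac Cn.$$

By Markov's inequality, with probability at least $1/2$ we have $\int_{r<\delta}m_\omega^2\,dP_n\le C/n$ and, for all $q\in W$,

$$\|q\|_{L^2(P)}\le2\|q\|_{L^2(P_n)},\qquad\Big|\int qm_\omega\,d(P_n-P)\Big|\le C(D'/n)^{1/2}\|q\|_{L^2(P)}.$$

On $r<\delta$ use the Cauchy–Schwarz inequality. On $r\ge\delta$ replace $K$ by $q$, pass from $P_n$ to $P$, and apply (5.2) to $K1(r\ge\delta)$. The result is

$$\Big|\int Km_\omega\,dP_n\Big|\le C(D'/n)^{1/2}\|K\|_{L^2(P_n)}+Cn^{-2},$$

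which implies (5.3).

If one design point is fixed at $x$, apply the argument to the other $n-1$. The fixed point adds only $\delta^2/n$ to the integral over $r<\delta$.
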